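# The Minimal Number of Virtual Atoms in Neural Network Approximation of the First Piola-Kirchhoff Stress

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many virtual atoms the DPK network of Hu, Yang and Yuan needs to approximate the stress of every $C^1$ strain energy with a given crystal symmetry, uniformly on a compact range of strains. For the eleven centrosymmetric point groups the exact numbers lie between 12 and 36, and for full cubic symmetry the number is 26. With that many atoms, networks with one squaring layer followed by ReLU layers reach any accuracy. With fewer, an open dense set of energies has a positive stress error that no choice of atoms or network removes. For the seven lattice point groups, every smooth energy is exactly a smooth symmetric function of the minimal number of lengths. For the other four groups this fails with any number of atoms, because of a forced relation among third-order elastic constants.

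**AMS subject classifications:** 68T07, 74B20, 41A29, 13A50

**Key words:** Piola-Kirchhoff stress, deep neural networks, virtual atoms, Laue classes, lower bounds.

## 1 Introduction

A constitutive law for a crystal has to respect frame-indifference and the point group. Hu, Yang and Yuan [1] built both constraints into a network, called DPK, whose energy is a symmetric function of the deformed lengths of finitely many trainable vectors. They call these vectors virtual atoms. Their approximation theorem takes one virtual atom for every ordered pair of real atoms, and their experiments use between 480 and 2400. They expect that a virtual system can be much smaller than the real one, which raises the question of how small it can be.

Related questions have been studied from two sides. In elasticity, generators of the strain invariants are classical [2]. Klein et al. [3] obtain invariants by group averaging, and Schneider [4] proves error floors for polyconvex architectures from a few explicit deformations. Pairs of configurations that an atomic descriptor cannot distinguish were used in a similar way in [5].

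In invariant learning, Balan and Tsoukanis [6] show that sorted measurements against $2\dim V-\dim V^G$ generic templates separate the orbits of a finite group $G$ on a space $V$. For cubic strains this means eleven templates, which are not of the rank-one form supplied by a virtual atom. For permutation groups, the known upper and lower bounds generally do not match [7]. Two small cases are classical, and we use their ideas: real phase retrieval in the plane [8] underlies the class $2/m$, and the recovery of three planar points from projections [9, 10] underlies the class $\bar3m$.

In this article we find the exact answer for every crystal class. The contributions are the following:

- We prove a lower bound $M_G$ on the number of virtual atoms (Table 1). It holds for an open dense set of energies, even if the atoms are adapted to the energy and to the tolerance.
- We attain this bound in all eleven Laue classes, using squaring and ReLU activations. In ten classes the atoms depend only on the strain range. In the class $m\bar3$ our atoms also depend on the energy and the tolerance.
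- We show that every smooth energy has an exact smooth representation precisely in the seven lattice classes.

Section 2 contains the lower bound, the constructions and the result on smooth networks. Section 3 applies them to $\alpha$-Fe and NiAl, and Section 4 concludes. The constructions for the four non-lattice classes are in the Appendix.

## 2 Minimal virtual systems for PK stress

Let $\mathbb S$ be the space of symmetric $3\times3$ matrices with the Frobenius norm. For a deformation gradient $F$, put $E=F^TF-I$. Let $G$ be a crystallographic point group containing $-I$, that is, one of the eleven Laue groups. Strains $E$ and $HEH^T$ with $H\in G$ are called *equivalent*.

Fix a compact, convex, invariant neighbourhood $K$ of $0$ in $\mathbb S$ on which $I+E$ is positive definite. Let $\mathcal E$ consist of the invariant $C^1$ functions on $\mathbb S$, restricted to $K$ and given the $C^1$ norm. Invariant polynomials are dense in $\mathcal E$. An energy $W$ has the stress $P_W(F)=2F\nabla W(E)$, and we put

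$$\operatorname{err}(W,U)=\operatorname*{ess\,sup}_{E\in K}|P_W-P_U|.$$

Up to factors depending only on $K$, this is the Lipschitz constant of $W-U$.

**Definition 2.1** (DPK, after [1]). Let $X$ be a finite $G$-invariant set of nonzero vectors, the *virtual atoms*. A *DPK energy* is a function

$$U(E)=f\big((|Fw|)_{w\in X}\big),\tag{2.1}$$

where $f$ is locally Lipschitz and symmetric in all its arguments. It is a *DPK network* if $f$ is the average of a neural network over all permutations of its inputs.

Where $f$ is differentiable, $P_U$ is formula (2.14) of [1]. For a point group without inversion, our results apply with $G$ replaced by $G\cup-G$ and the atoms counted by $|X\cup-X|$.

The principal axis is always the third one, and $w_2=0$ is a mirror plane in $\bar3m$, $4/mmm$ and $6/mmm$. Write $w(\theta,h)=(\cos\theta,\sin\theta,h/2)$.

Table 1: The number $M_G$ and optimal virtual systems. The first seven rows are the lattice classes.

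| Class | $M_G$ | Generating vectors | Orbit sizes |
|---|---|---|---|
| $\bar1$ | 12 | $e_i$ and $e_i+e_j$, $i<j$ | $6\times2$ |
| $2/m$ | 14 | $(0,0,1),(1,0,1),(0,1,1),(1,1,1)$ | $2+4+4+4$ |
| $mmm$ | 16 | $(0,1,1),(1,0,1),(1,1,1)$ | $4+4+8$ |
| $6/mmm$ | 18 | $w(0,0),w(0,1)$ | $6+12$ |
| $4/mmm$ | 20 | $w(0,0),w(0,1),w(\pi/4,1)$ | $4+8+8$ |
| $\bar3m$ | 24 | $w(0,h)$, $h=0,1,2,3$ | $4\times6$ |
| $m\bar3m$ | 26 | $(1,0,0),(1,1,0),(1,1,1)$ | $6+12+8$ |
| $\bar3$ | 24 | see the Appendix | $4\times6$ |
| $4/m$ | 24 | see the Appendix | $3\times8$ |
| $6/m$ | 24 | see the Appendix | $2\times12$ |
| $m\bar3$ | 36 | see the Appendix | $24+12$ |

### 2.1 Confusable strains

**Definition 2.2** (Confusable strains). The *spectrum* of $E$ on an orbit $O\subset X$ is the multiset $\{w^TEw:w\in O\}$. Two strains are *confusable* if their spectra agree on every orbit of $X$.

A DPK energy takes equal values at confusable strains. Confusability is preserved if we rescale an orbit, replace either strain by an equivalent one, or apply $E\mapsto tI+sE$ to both.

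The mean of a spectrum is a linear invariant. We now describe the spectra with their means subtracted, ignoring common multiplicities. Put $\omega=e^{2\pi i/3}$ and

$$\mathcal R(\ell)=\{\operatorname{Re}(\omega^k\ell):k=0,1,2\},\qquad \mathcal T(a,b,c)=\{a\pm(b+c),\,-a\pm(b-c)\}.$$

Knowing $\mathcal R(\ell)$ is the same as knowing $|\ell|$ and $\operatorname{Re}\ell^3$. The second, third and fourth moments of $\mathcal T(a,b,c)$ are

$$\sigma=a^2+b^2+c^2,\qquad 6abc,\qquad \sigma^2+4(a^2b^2+b^2c^2+c^2a^2).\tag{2.2}$$

Hence knowing $\mathcal T(a,b,c)$ is the same as knowing $abc$ and the multiset $\{|a|,|b|,|c|\}$.

For the classes with a principal axis, set

$$u=\tfrac12(E_{11}-E_{22})-iE_{12},\qquad v=E_{13}+iE_{23}.$$

Rotations about the axis act by $(u,v)\mapsto(e^{-2i\phi}u,e^{i\phi}v)$, and the mirror acts by conjugation. Axial vectors do not see $u$ or $v$. Every other vector is a multiple of some $w(\theta,h)$, called *basal* if $h=0$ and *oblique* if $h>0$. For this vector,

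$$w^TEw=\tfrac12(E_{11}+E_{22})+\tfrac14h^2E_{33}+\operatorname{Re}(e^{2i\theta}u+he^{-i\theta}v).\tag{2.3}$$

With $\kappa=he^{-3i\theta}$ and $\ell_\pm=e^{2i\theta}(u\pm\kappa v)$, the centred spectra are

$$\bar3:\ \mathcal R(\ell_+),\qquad 6/m:\ \mathcal R(\ell_+)\cup\mathcal R(\ell_-),\qquad 4/m:\ \mathcal T(s,hp,hq),\tag{2.4}$$

where $s=\operatorname{Re}(e^{2i\theta}u)$ and $p+iq=e^{i(\pi/4-\theta)}v/\sqrt2$.

For the orthorhombic and cubic classes, number the axes $0,1,2$ modulo 3, and set $d_k=E_{kk}-\frac13\operatorname{tr}E$ and $x_k=E_{k+1,k+2}$. For a vector $w$ with nonnegative entries, put $\alpha_j=2w_{j+1}w_{j+2}$. Its centred $m\bar3$ spectrum consists of three *blocks* $\delta_k+\mathcal T_k$, where

$$\delta_k=\sum_jw_j^2d_{k+j},\qquad \mathcal T_k=\mathcal T(\alpha_0x_k,\alpha_1x_{k+1},\alpha_2x_{k+2}).\tag{2.5}$$

Its centred $mmm$ spectrum is $\mathcal T_0$. For a real triple $d$ we write $\hat d=\frac13\sum d_k\omega^k$, and we put $Y=\frac13\sum x_k^2\omega^k$.

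### 2.2 The lower bound

Since the atoms are trainable, one confusable pair for each $X$ is not enough: the pairs could become harmless as the atoms degenerate. The following lemma excludes this.

**Lemma 2.1.** *There are homogeneous invariant polynomials $J_1,\dots,J_n$ and a constant $c>0$ with the following property. If $|X|<M_G$, there are confusable strains $E\ne E'$ with $|E|+|E'|=1$ and*

$$\max_j|J_j(E)-J_j(E')|\ge c\,|E-E'|.\tag{2.6}$$

*Proof.* The $J_j$ are a basis of the linear invariants, together with the real and imaginary parts of the invariants named below. We give the pairs before normalization, and unspecified coordinates are zero. Except where $|E-E'|$ is estimated, the normalized invariants differ by an amount bounded below independently of $X$, which implies (2.6).

*Class $\bar1$.* There are at most five linear forms $w^TEw$. Take $E\neq0$ in their common kernel and $E'=0$.

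*Class $2/m$.* If there are at most three orbits, argue in the same way in the four-dimensional space $v=0$. Otherwise at most two orbits are oblique. Choose unit complex numbers $p,q$ annihilated by their respective forms $\operatorname{Re}(e^{-i\theta}\,\cdot)$, and take $v=p\pm q$. The invariant $v^2$ differs by $4pq$.

*Class $mmm$.* If no orbit has size 8, take $x=(\pm1,1,1)$ and the invariant $x_0x_1x_2$. Otherwise there is one orbit of size 8 and at most one of size 4, which sees only $x_2$, say. Take $x=(\alpha_1,0,0)$, $x'=(0,\alpha_0,0)$ and the invariant $x_0^2-x_1^2$.

*Class $4/m$.* At most two orbits are oblique. Choose $|u|=|v|=1$ so that $s=0$ for the first and $q=0$ for the second. Take $(\pm u,v)$ and the invariant $uv^2$.

*Class $6/m$.* At most one orbit is oblique. Take $v=e^{i(\theta\pm\pi/12)}$ and the invariant $v^6$.

*Class $6/mmm$.* If no orbit is oblique, take $v=1$ and $v'=0$. Otherwise the vectors off the axis form a single $6/m$ orbit. Take $(u,v)=(0,ie^{i\theta})$ and $(u',v')=(ihe^{-2i\theta},0)$. In both cases use $|u|^2-|v|^2$.

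*Class $4/mmm$.* If an orbit has size 16, all other vectors are axial. Take $u=\sin2\theta$, $u'=i\cos2\theta$ and the invariant $\operatorname{Re}u^2$.

Otherwise each oblique orbit has $\theta=0$ or $\theta=\pi/4$. If the second type is absent, take $(u,v)=(\pm i,1+i)$. If the first is absent, take $(\pm1,1)$. In both cases use $\operatorname{Re}(uv^2)$.

If both types occur, there is one orbit of each and the rest are axial. Writing $u=s-it$ and $v=v_1+iv_2$, the two spectra have the form

$$\mathcal T\big(s,a(v_1+v_2),a(v_1-v_2)\big),\qquad \mathcal T(t,bv_1,bv_2).$$

Take $(s,t,v_1,v_2)=(3a,2b,1,0)$ and $(-a,0,1,2)$. The invariants $s^2,t^2,|v|^2$ differ by $8a^2,4b^2,4$.

*Classes $\bar3$ and $\bar3m$.* At most three $\bar3$ orbits lie off the axis. Choose pairwise independent vectors $k_0,k_1,k_2\in\mathbb C^2$ such that the kernel of each form $\ell_+$ contains one of them. Scale them by nonzero factors so that $\sum\omega^jk_j=0$. Then the equations

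$$z'-\omega^jz=k_j,\qquad j=0,1,2,$$

have a solution $z=(u,v)$, $z'=(u',v')$, and these strains are confusable by (2.4).

Normalize the pair and regard vectors as binary linear forms. In the identity $z'^3-z^3=\prod_j(z'-\omega^jz)$, at least two factors have norm bounded below. Hence the product has norm at least $c\min_j|z'-\omega^jz|>0$. After multiplying both vectors by $e^{i\pi/6}$ if necessary, its real part satisfies the same bound with a smaller $c$. Replace $z$ by the nearest $\omega^jz$ to $z'$, and use the invariants $\operatorname{Re}(u^kv^{3-k})$.

*Class $m\bar3m$.* The orbits of size at most 24 have types $\langle100\rangle$, $\langle111\rangle$, $\langle110\rangle$, $\langle hk0\rangle$ and $\langle11t\rangle$, with sizes 6, 8, 12, 24 and 24. There are four possibilities. For the first three, use $x_0x_1x_2$ and $\sum d_kx_k^2$.

- Every vector has a zero coordinate. Take $x=(\pm1,1,1)$.
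- Only $\langle100\rangle$ and $\langle111\rangle$ occur. Take $d=\pm(1,0,-1)$ and $x=(0,0,1)$.
- Only $\langle110\rangle$ and $\langle111\rangle$ occur. Take $d=\pm(2,2,-4)$ and $x=(1,1,0)$. For both signs the numbers $-d_k\pm2x_k$ are $0,0,4,4,-4,-4$.

In the last possibility $X$ is a multiple of the orbit of $(1,1,t)$, with $t>0$ and $t\ne1$. Take

$$d=\pm(t+1,\,t-1,\,-2t),\qquad x=\big(0,0,\tfrac12(t^2-1)\big).$$

Both spectra equal $(t^2-1)\{\pm1,\pm(2t-1),\pm(2t+1)\}$.

Put $\tau=|t^2-1|$ and $R=1+t^2$, so that both strains have norm comparable to $R$. The invariants $d_0d_1d_2$ and $\sum d_kx_k^2$ differ by $4t\tau$ and $t\tau^2$, and the larger of these is at least $ct\tau R$. Exchanging axes 0 and 1 in $E'$ brings it within $Ct$ of $E$. Exchanging axes 0 and 2 brings it within $C\tau$. Since $\max(t,\tau)\ge cR$, we may arrange $|E-E'|\le Ct\tau/R$. Dividing both strains by $R$ gives (2.6).

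*Class $m\bar3$.* If no orbit has size 24, take $x=(1,2,3)$, $x'=(1,3,2)$ and the invariant $\prod(x_k^2-x_{k+1}^2)$.

Otherwise there is one such orbit, and any further orbit has type $\langle100\rangle$ or $\langle111\rangle$. The numbers $\alpha_j$ of the large orbit are positive and not all equal. For $x=\alpha/|\alpha|$, formula (2.5) gives $\mathcal T_1=\mathcal T_2$. Choose a unit triple $d$ of sum zero with $\delta_0=\delta_1$. The shift $d_k\mapsto d_{k+1}$ then merely exchanges $\delta_1$ and $\delta_2$, so it preserves all spectra.

Equivalently, $(d,x)$ is confusable with $(d,x')$, where $x'_k=x_{k-1}$. The invariant $\hat d\,\overline Y$ differs by $\sqrt3\,|\hat d|\,|Y|$. Finally $|Y|\ge c|x-x'|>0$, because $x$ is a nonconstant positive unit vector. $\square$

**Theorem 2.1** (Lower bound). *The energies $W\in\mathcal E$ for which*

$$\inf\{\operatorname{err}(W,U):U\text{ is a DPK energy with fewer than }M_G\text{ atoms}\}>0$$

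*form an open dense subset of $\mathcal E$.*

*Proof.* The infimum is continuous in $W$, so the set is open.

Put $J_0=0$. Choose $s>0$ and $t_0,\dots,t_n$ such that the balls of radius $2s$ about the points $t_jI$ are disjoint and lie in the unit ball. Let $Z$ be a smooth invariant function, supported in the unit ball, which equals $J_j((E-t_jI)/s)$ within distance $s$ of $t_jI$. Given $W$ and $\eta>0$, put

$$W_\rho(E)=W(E)+\eta\rho Z(E/\rho).$$

For small $\rho$ this is within $C\eta$ of $W$ in $C^1$.

Let $U$ have fewer than $M_G$ atoms, and let $E,E'$ come from Lemma 2.1. Denote by $\Lambda$ the Lipschitz constant of $W_\rho-U$, and by $o_\rho$ the maximum of $|\nabla W-\nabla W(0)|$ on the ball of radius $\rho$. Since $U$ agrees at $\rho(t_jI+sE)$ and $\rho(t_jI+sE')$,

$$\big|s\nabla W(0):(E-E')+\eta\big(J_j(E)-J_j(E')\big)\big|\le s(\Lambda+o_\rho)|E-E'|$$

for $0\le j\le n$. Comparing with $j=0$ and using (2.6), we get $\Lambda+o_\rho\ge c\eta/(2s)$. Thus $\Lambda\ge c\eta/(4s)$ once $\rho$ is small, and the choice of $\rho$ does not depend on $U$. $\square$

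### 2.3 Virtual systems attaining the bound

For an orbit $O$, write $p_{O,k}(E)=\sum_{w\in O}(w^TEw)^k$.

**Lemma 2.2.** *For each of the first seven systems in Table 1, the power sums $p_{O,k}$ generate all invariant polynomials. In particular, confusable strains are equivalent.*

*Proof.* In each case the orbit means span the linear invariants. This settles $\bar1$, and lets us work with centred spectra.

For the next three classes, the remaining generators [2] are

- $2/m$: $E_{13}^2,\ E_{23}^2,\ E_{13}E_{23}$;
- $mmm$: $x_0^2,\ x_1^2,\ x_2^2,\ x_0x_1x_2$;
- $4/mmm$: $s^2,\ |v|^2,\ s(v_1^2-v_2^2),\ (v_1^2-v_2^2)^2,\ t^2,\ tv_1v_2$, where $u=s-it$ and $v=v_1+iv_2$.

The first list comes from three variances, and the second from three variances and one third moment. In the third, (2.2) and (2.4) show that $w(0,0)$ supplies the first entry, $w(0,1)$ the next three, and $w(\pi/4,1)$ the last two.

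For the other classes we use Weyl's theorem [11]: the polynomials in two triples $a,b$ that are invariant under simultaneous permutations are generated by the sums $\sum_ka_k^ib_k^j$ with $i+j\le3$.

The group $\bar3m$ permutes $a_k=\operatorname{Re}(\omega^ku)$ and $y_k=\operatorname{Re}(\omega^kv)$ simultaneously. Its orbits give $\sum(a_k+hy_k)^n$ for four values of $h$. Interpolation in $h$ gives the generators.

For $6/mmm$, put $[i,j]=\sum a_k^iy_k^{2j}$. The $y_k^2$ generate the even polynomials in $v$, so we need the $[i,j]$ with $i+j\le3$. The basal orbit gives every $[i,0]$, and $[0,2]=\frac12[0,1]^2$.

For $m\bar3m$, use the same notation with $a_k=-d_k$ and $y_k=2x_k$. We need the same sums and $x_0x_1x_2$. The orbit $\langle100\rangle$ gives every $[i,0]$, and $\langle111\rangle$ gives $x_0x_1x_2$ and $[0,2]$.

In both classes the remaining orbit has spectrum $\{a_k\pm y_k\}$. Apart from the terms $[n,0]$ and a common factor, its power sums of degrees $n=2,\dots,6$ are

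$$[0,1],\quad 3[1,1],\quad 6[2,1]+[0,2],\quad 10[3,1]+5[1,2],\quad 15[4,1]+15[2,2]+[0,3].$$

By Weyl's theorem, $[3,1]$ and $[4,1]$ are polynomials in the generators with $j\le1$, and $[2,2]$ in those with $j\le2$. Hence we obtain $[0,1]$, $[1,1]$, $[2,1]$, $[1,2]$ and $[0,3]$ in turn. The last assertion holds because the invariants of a finite group separate its orbits. $\square$

For the class $m\bar3$, let $\Sigma=\{d=0,\ |x_0|=|x_1|=|x_2|\}$. This is the union of the four planes in $\mathbb S$ fixed by the threefold rotations. The next lemma is proved in the Appendix.

**Lemma 2.3.** *(a) For each of $\bar3$, $4/m$ and $6/m$, there is a system of 24 atoms for which confusable strains are equivalent.*

*(b) For $m\bar3$ and every $\eta>0$, there is a system of 36 atoms with the following property. Any two confusable, inequivalent strains have the same trace, the same $|x|$ and the same sign of $x_0x_1x_2$, and both lie within distance $\eta|x|$ of $\Sigma$.*

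**Lemma 2.4.** *Suppose that the matrices $w\otimes w$, $w\in X$, span $\mathbb S$. Suppose also that the orbits can be ordered so that, for each $E\in K$, every length $|Fw|$ in one orbit is smaller than every length in the next. Let $V\in C^1(\mathbb S)$ take equal values at confusable strains. Then DPK networks $U$ on $X$, with one squaring layer followed by ReLU layers, make $\operatorname{err}(V,U)$ arbitrarily small.*

*Proof.* Let $\Phi(E)$ list the numbers $w^T(I+E)w$, sorted within each orbit. Then $V=\varphi\circ\Phi$ for some function $\varphi$. A cube $Q\supset K$ splits into finitely many polytopes $Q_i$, on each of which $\Phi$ is affine and injective.

Triangulate a cube containing $\Phi(Q)$ in its interior, with every $\Phi(Q_i)$ a subcomplex. Edgewise subdivision [12] refines it to mesh size $h\to0$ using only finitely many simplex shapes. Let $\varphi_h$ be the continuous piecewise affine function that equals $\varphi$ at the vertices in $\Phi(Q)$, and vanishes at the other vertices and outside the cube. On $Q_i$, the function $\varphi_h\circ\Phi$ interpolates $V$ on a shape-regular mesh. Its gradient therefore converges to $\nabla V$ in $L^\infty$.

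On $K$, the vector $\Phi(E)$ is the sorted list of all squared lengths. The composition of sorting with $\varphi_h$ is continuous and has finitely many affine pieces, so it is a ReLU network [13]. It is already symmetric, so averaging over permutations leaves it unchanged. $\square$

**Theorem 2.2** (Approximation with $M_G$ atoms). *For every $W\in\mathcal E$ and $\epsilon>0$, there is a DPK network $U$ with $M_G$ atoms, having one squaring layer followed by ReLU layers, such that $\operatorname{err}(W,U)\le\epsilon$. Outside the class $m\bar3$, the atoms can be chosen to depend only on $G$ and $K$.*

*Proof.* For the systems of Lemmas 2.2 and 2.3, only $0$ is confusable with $0$, so the spanning condition holds. Rescale the orbits so that their lengths on $K$ lie in disjoint intervals. Outside $m\bar3$, apply Lemma 2.4 with $V=W$.

For $m\bar3$ we may assume that $W$ is a polynomial. Let $\varrho$ be the distance to $\Sigma$, and let $\eta$ be small. On the cone $\varrho\le2\eta|x|$, $x\ne0$, let $\pi(E)\in\Sigma$ have the same trace, the same $|x|$ and the same signs of the $x_k$ as $E$. Put

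$$V=W+\chi\Big(\frac{\varrho}{\eta|x|}\Big)(W\circ\pi-W)$$

on this cone and $V=W$ elsewhere. Here $\chi$ is smooth, equals 1 on $[0,1]$ and vanishes on $[2,\infty)$. By Lemma 2.3(b), the invariant function $V$ takes equal values at confusable strains.

The function $W\circ\pi-W$ vanishes on $\Sigma$. So does its gradient, which is tangent to $\Sigma$ by threefold symmetry. Its second derivatives are bounded on bounded sets: $D^2\pi$ has traceless values of size $O(1/|x|)$, whereas the traceless part of $\nabla W(\pi(E))$ is $O(|x|)$.

Thus $W\circ\pi-W=O(\varrho^2)$, with gradient $O(\varrho)$. It follows that $|\nabla(V-W)|\le C\eta|x|$ on bounded sets, and that $V$ is $C^1$. Choose $\eta$ small and apply Lemma 2.4. $\square$

### 2.4 Smooth networks and third-order elastic constants

The networks above have kinks. Whether an exact representation can avoid them depends on the class.

**Theorem 2.3** (Smooth representation). *(a) In the seven lattice classes, every invariant $W\in C^\infty(\mathbb S)$ has the form (2.1) on $K$, with $M_G$ atoms and $f\in C^\infty$.*

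*(b) In the other four classes, every DPK energy with $f\in C^3$, and with any number of atoms, satisfies a linear relation among its third derivatives at $E=0$ that symmetry does not impose. For $\bar3$, $4/m$ and $6/m$, the Taylor coefficient of $uv^2$ is real. For $m\bar3$, in Voigt notation,*

$$C_{112}-C_{113}=C_{166}-C_{155}.\tag{2.7}$$

*Proof.* (a) Schwarz's theorem [14] states that a smooth invariant of a compact linear group is a smooth function of any finite set of generators of the polynomial invariants. By Lemma 2.2, $W$ is therefore a smooth function of finitely many $p_{O,k}$. Separate the lengths of the orbits as before. If $r_O$ is the undeformed length in $O$ and $\chi_O$ is a smooth cutoff for its interval, then

$$p_{O,k}=\sum_{w\in X}\chi_O(|Fw|)\,(|Fw|^2-r_O^2)^k.$$

This is a smooth symmetric function of all the lengths.

(b) Near $E=0$, the energy is a $C^3$ function of the numbers $w^TEw$ that is symmetric within each orbit. Its cubic Taylor term is thus a linear combination of the $p_{O,3}$ and of products of a linear invariant with a quadratic invariant.

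In the three axial classes, the products vanish when $E_{11}+E_{22}=E_{33}=0$. By (2.3), the coefficient of $uv^2$ in $(w^TEw)^3$, expanded in $u,\bar u,v,\bar v$, is the real number $3h^2/8$. The invariant $\operatorname{Im}(uv^2)$ violates the relation.

In $m\bar3$, each $(w^TEw)^3$ satisfies $C_{112}=C_{166}$ and $C_{113}=C_{155}$. The invariants of degree at most two have full cubic symmetry, so both sides of (2.7) vanish for the products. The invariant $E_{11}^2E_{22}+E_{22}^2E_{33}+E_{33}^2E_{11}$ violates (2.7). $\square$

## 3 Application to $\alpha$-Fe and NiAl

Both materials studied in [1] have class $m\bar3m$. The optimal system in Table 1 consists, up to scaling, of the first three neighbour shells of the BCC lattice, with 8, 6 and 12 atoms.

The true shell radii suffice on the training ranges of [1]. Both ranges lie in the family $F=I+e_1\otimes(ae_1+be_2)$ with $|a|,|b|\le0.1$. For lattice constant 1, the squared lengths in the first shell are at most

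$$\tfrac14\big((1.1+a)^2+2\big)<\min\{1,(1+a)^2\}.$$

Those in the second shell lie between this minimum and $1.21$, and those in the third are at least $1.64$. The strains that keep the shells strictly ordered form an open, convex, invariant set, so Lemma 2.4 applies on a set $K$ containing both ranges. Hence the unordered distances to the 26 nearest neighbours suffice there for every $C^1$ energy with this symmetry, whatever the range of the underlying potential.

The 14 nearest neighbours do not suffice. The strains with $d=\pm\epsilon(1,0,-1)$ and $x=\epsilon(0,0,1)$ give the same distances to them. For a smooth energy, the two values differ at order $\epsilon^3$ whenever $C_{144}\ne C_{155}$.

## 4 Conclusions

We have determined the least number of virtual atoms with which DPK approximates every hyperelastic stress of a given crystal class. We have also shown that exact smooth representation of all smooth energies is possible precisely for the point groups of Bravais lattices.

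The upper bounds concern the full architecture (2.1). For the simplified additive network trained in [1], only the negative results apply. We give no estimate of network size or training cost, and we leave open whether a single system of 36 atoms serves all energies and tolerances in the class $m\bar3$.

## Appendix

We prove Lemma 2.3 class by class. Throughout, $E$ and $E'$ are confusable. In the three axial classes our systems use at least two values of $h$, so the means determine $E_{11}+E_{22}$ and $E_{33}$. Complex numbers are called *collinear* if they lie on one real line through $0$.

*Proof for $\bar3$.* Take four orbits with $\kappa=1,-1,i,\kappa_4$, where $|\kappa_4|\ne0,1$. They determine $|u+\kappa v|^2$ and $\operatorname{Re}Q_\kappa$, where $Q_\kappa=(\bar\kappa/\kappa)(u+\kappa v)^3$.

The four moduli determine $|u|$, $|v|$ and $u\bar v$. Thus $(u',v')=\zeta(u,v)$ with $|\zeta|=1$. If the strains are inequivalent, then $\zeta^3\ne1$, and the equations $\operatorname{Re}((\zeta^3-1)Q_\kappa)=0$ make the four $Q_\kappa$ collinear.

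Put $\xi=u/v$ on the Riemann sphere. Collinearity of $Q_1$ and $Q_{-1}$ confines $\xi$ to three circles through $\pm1$. The unit circle is not one of them, since $(\xi+1)/(\xi-1)$ is imaginary on it. Collinearity of $Q_1$ and $Q_i$ confines $\xi$ to three circles through $-1$ and $-i$. A circle common to both families would be the unit circle, so only finitely many $\xi$ remain.

For each of these, $Q_1$ and $Q_{-1}$ fix the line. The condition that $Q_\kappa$ lies on it is a real-analytic equation in $\kappa\neq0$. The equation is nontrivial, because $Q_\kappa$ has winding number $-2$ or $1$ on small circles about $0$. Choose $\kappa_4$ outside these finitely many null sets. $\square$

*Proof for $4/m$.* Take $(\theta_j,h_j)=(0,1),(\pi/6,1),(\pi/3,h)$ with $h$ large. In the notation of (2.4),

$$s_1-s_2+s_3=0,\qquad p_j^2+q_j^2=\tfrac12|v|^2,\qquad p_jq_j=\tfrac14\operatorname{Re}(e^{-2i\theta_j}v^2).$$

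Suppose first that $|v'|=|v|$. By (2.2), the two strains have the same $s_j^2$, $(p_jq_j)^2$ and $s_jp_jq_j$. The first two give $u'=\pm u$ and $v'^2=\pm v^2$. Unless $uv=0$, some $s_jp_jq_j$ is nonzero, which forces the signs to agree. In either case the strains are equivalent.

Suppose instead that $|v'|>|v|$. The variances give $|s_j|>|s'_j|$ for all $j$. When we match $\{|s_j|,h_j|p_j|,h_j|q_j|\}$ with its primed version, the first entries cannot correspond. Therefore

$$a_j\cdot v=b_j\cdot v',\qquad s_j=\pm h_j\,(b_j^\perp\cdot v')/\sqrt2\ne0,$$

where $a_j,b_j$ are unit vectors at angles in $\theta_j+\pi/4+\frac\pi2\mathbb Z$.

If the three equations on the left had rank two, a linear map would send each $a_j$ to $b_j$. It would preserve length in three distinct directions and so be orthogonal, giving $|v|=|v'|$. Hence the rank is three, and $(v,v')$ lies on one of finitely many lines independent of $h$. On each line, $s_1-s_2+s_3=0$ holds for only finitely many $h$, which we avoid. $\square$

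*Proof for $6/m$.* Take $(\theta,h)=(0,1)$ and $(\pi/12,4)$, so that $\kappa=1$ and $\kappa=4e^{-i\pi/4}$.

Six numbers split into two zero-sum triples in at most one way. Indeed, two splittings contain triples sharing two entries, and hence the third. Each orbit therefore determines the unordered pair $\{\mathcal R(\ell_+),\mathcal R(\ell_-)\}$.

The moduli $|\ell_\pm|$ give $|u|^2+h^2|v|^2$ and $|\operatorname{Re}(\bar\kappa u\bar v)|$. The two orbits together then give $|u|$, $|v|$ and $(u\bar v)^2$. After the symmetry $v'\mapsto-v'$ if necessary, $(u',v')=\zeta(u,v)$ with $|\zeta|=1$. If $u=0$, the orbits determine $\operatorname{Re}v^6$ and $\operatorname{Im}v^6$, so the strains are equivalent. They are also equivalent if $\zeta^3=1$.

Otherwise put $\xi=v/u$. For each orbit, either $|\ell_+|=|\ell_-|$, or $\ell_+^3$ and $\ell_-^3$ are collinear. Inverting $\ell_+/\ell_-=(1+\kappa\xi)/(1-\kappa\xi)$ gives

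$$(\kappa\xi)^2\in\mathbb R\quad\text{or}\quad\tfrac13\le|\kappa\xi|^2\le3.\tag{A.1}$$

The second alternative cannot hold for both orbits, so $\xi^2$ is real or imaginary.

Both orbits also satisfy $\operatorname{Re}((\zeta^3-1)(\ell_+^3+\ell_-^3))=0$. Hence $1+3\xi^2$ and $i+48\xi^2$ are collinear. For real $\xi^2$ this forces $\xi^2=-1/3$, which violates (A.1) for the second orbit. For imaginary $\xi^2$ it forces $\xi^2=-i/48$, which violates (A.1) for the first. $\square$

*Proof for $m\bar3$.* Let $\alpha$ be a unit vector close to $(1,0,0)$ with positive, rationally independent entries. The first orbit is generated by $w_j=(\alpha_{j+1}\alpha_{j+2}/(2\alpha_j))^{1/2}$, and the second by $(0,t,1/(2t))$. We fix $\alpha$ first, and then take $t$ large and outside a finite set. The traces of $E$ and $E'$ agree, so we may take them to be zero.

The first spectrum has the blocks (2.5). The second consists of three pairs $\{\gamma_k\pm x_k\}$. Here

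$$z:=\hat\delta=\mu\hat d,\qquad\hat\gamma=\nu\hat d,\qquad\nu=t^2\bar\omega+\frac{\omega}{4t^2},$$

and $\mu\ne0$ is fixed. Note that $|\nu|\to\infty$ and that $\bar\nu/\nu$ is injective in $t$.

Put $a=\sum\alpha_j^2\omega^{-j}$ and $\Pi=\alpha_0\alpha_1\alpha_2\,x_0x_1x_2$. Then $|a|$ is close to 1, and $a^3\notin\mathbb R$ because the $\alpha_j$ are distinct. The variances $\sigma_k$ of the blocks satisfy $\hat\sigma=aY$. By (2.2), the first spectrum has moments

$$\begin{aligned}m_2&=2|z|^2+\tfrac13|x|^2,\\ m_3&=2\operatorname{Re}z^3+6\operatorname{Re}(z\,\overline{aY})+6\Pi,\\ m_4&=12\operatorname{Re}(z^2aY)+\tfrac23(5|a|^2-2)|Y|^2+\phi(|z|,|x|),\end{aligned}\tag{A.2}$$

for a fixed function $\phi$. Since $|\nu|\ne|\mu|$, the variances of the two spectra give $|z'|=|z|$ and $|x'|=|x|$. Using $m_3$, we see that

$$(z',Y')=\omega^j(z,Y)\quad\Longrightarrow\quad E\text{ and }E'\text{ are equivalent}.\tag{A.3}$$

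*Step 1: the second orbit.* The two strains divide the same six numbers into pairs. If they share a pair, the remaining centres have the same sum and the same sum of squares, so all three pairs agree. Then $(\gamma'_k,|x'_k|)_k$ is a permutation of $(\gamma_k,|x_k|)_k$. An even permutation gives equivalence by (A.3). An odd one gives, after a cyclic shift, the *mirror case*

$$|x'_k|=|x_{-k}|,\qquad z'=\frac{\mu\bar\nu}{\bar\mu\nu}\,\bar z.\tag{A.4}$$

If no pair is shared, the two pairings form a cycle of length six, along which $\gamma_k-\gamma'_l=\pm x_k\pm x'_l$. In this *cycle case* $|\gamma|\le C|x|$, and $(x,x')$ determines $(\gamma,\gamma')$ up to finitely many choices independent of $t$.

*Step 2: the mirror case with $z\ne0$.* Consider all traceless pairs that have equal first spectra and satisfy $|x'_k|=|x_{-k}|$. Fixing the matching of the spectra and the signs, we write this set as a finite union of linear spaces $L$ independent of $t$.

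On each $L$ we have $|z'|=|z|$, so $z'$ is a linear isometric function of $z$. If $z$ ranges over a line, or if the isometry is a reflection, then $z'/\bar z$ is constant and (A.4) holds for at most one $t$. We avoid these values. It remains to treat the spaces on which $z$ ranges over $\mathbb C$ and $z'=\zeta z$ with $|\zeta|=1$.

Since $Y'=\overline Y$, equality of $m_4$ gives $\operatorname{Im}(\zeta az^2)\operatorname{Im}(\bar\zeta Y)=0$ on $L$. Hence $Y=\zeta\rho$ for a real quadratic form $\rho$. If $\zeta^3=1$, then (A.3) applies. Suppose that $\lambda=1-\zeta^3\ne0$. Equality of $m_3$ reads

$$\operatorname{Re}(\lambda z^3)+3\rho\operatorname{Re}(\lambda\bar a\bar\zeta z)+3(\Pi-\Pi')=0.\tag{A.5}$$

At $z=i\bar\lambda a\zeta$ the second term vanishes, while the first equals $-|\lambda|^4\operatorname{Im}a^3\ne0$. So $\Pi'$ is not identically $\Pi$, and therefore $\Pi'=-\Pi$ on $L$.

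Restrict to a plane in $L$ on which $z$ is a coordinate. The linear forms $x_k$ are not all multiples of one form, since by (A.5) its square would divide the square-free cubic $\operatorname{Re}(\lambda z^3)$. On the other hand, $\operatorname{Im}(\bar\zeta Y)=0$ is a nontrivial linear relation among the $x_k^2$ whose coefficients sum to zero. Squares of three pairwise independent forms are independent. Thus two of the $x_k$ are dependent, the third has coefficient zero, and the first two agree up to sign. Consequently the plane contains a point where all $|x_k|=1$.

At that point, equality of the first spectra says that $D+B=D'-B$, where $B=\pm\mathcal T(\alpha_0,\alpha_1,\alpha_2)$ and $D,D'$ are triples. Apply a $\mathbb Q$-linear map $\mathbb R\to\mathbb Q^3$ sending the $\alpha_j$ to the standard basis, and take convex hulls. We obtain

$$\Delta+T=\Delta'-T,$$

where $T$ is a regular tetrahedron and $\Delta,\Delta'$ are possibly degenerate triangles. In each of the four outward facet directions of $T$, the left side has a two-dimensional face, whereas $-T$ has only a vertex. So $\Delta'$ is a nondegenerate triangle orthogonal to all four directions, which is impossible.

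*Step 3: the cycle case, and the mirror case with $z=0$.* Here $|\gamma|\le C|x|$, so we may normalize $|x|=1$. Then $d$ and $z$ tend to zero uniformly as $t\to\infty$.

The absolute values of the entries of block $k$ lie within $\epsilon=|\alpha-(1,0,0)|+2|z|$ of $|x_k|$, and likewise for $E'$. Hence the sorted lists of the $|x_k|$ and of the $|x'_k|$ differ entrywise by at most $2\epsilon$.

If both gaps in the first list are at most $6\epsilon$, both strains lie within $\eta$ of $\Sigma$, provided that $\alpha$ is close enough to $(1,0,0)$ and $t$ is large. Moreover $m_3$ gives $|\Pi-\Pi'|\le C|z|$, so the signs of $x_0x_1x_2$ agree for large $t$. This is the alternative allowed in the lemma.

Otherwise some gap exceeds $6\epsilon$, and the corresponding primed gap exceeds $2\epsilon$. The four entries of largest absolute value, or the four of smallest absolute value, then form a block for both strains. After cyclic shifts it is block 0.

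Thus $\mathcal T'_0=\mathcal T_0$, and the strains have the same $\Pi$, $\operatorname{Re}z$ and $\operatorname{Re}(aY)$. By $m_3$ they have the same $\operatorname{Im}z\operatorname{Im}(aY)$, and then by $m_4$ the same $|Y|$. Therefore either (A.3) applies, or

$$z'=\bar z,\qquad aY'=\overline{aY}.$$

The triples $x_k^2$ and $x_k'^2$ have the same sum, sum of squares and product, so they are permutations of one another. If $Y\ne0$, an odd permutation would give $\bar a=\omega^ja$, contradicting $a^3\notin\mathbb R$. So $x'$ is a cyclic shift of $x$, up to even sign changes. If $z=0$, the strains are equivalent.

Suppose that they are inequivalent. Then $z\neq0$ and we are in the cycle case. We claim that two of the $\mathcal T_k$ coincide. For a nontrivial shift this follows from $\mathcal T'_0=\mathcal T_0$. For the trivial shift, $z'=\bar z\ne z$, so the distinct centres $\delta_1$ and $\delta_2$ are exchanged. Equality of the spectra gives

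$$(e^{s\delta_1}-e^{s\delta_2})\Big(\sum_{y\in\mathcal T_1}e^{sy}-\sum_{y\in\mathcal T_2}e^{sy}\Big)=0$$

for all $s$, and hence $\mathcal T_1=\mathcal T_2$.

An equality $\mathcal T_k=\mathcal T_l$ with $k\ne l$ implies $\alpha_{i-k}|x_i|=\alpha_{\psi(i)-l}|x_{\psi(i)}|$ for some permutation $\psi$. A fixed point of $\psi$ forces $x_i=0$, and its nontrivial cycle fixes the ratios of the other $|x_i|$. So only finitely many unit vectors $x$ are possible.

By Step 1, only finitely many pairs $(\gamma,\gamma')$ are then possible, independently of $t$. Finally, $z'=\bar z\ne0$ means that $\hat\gamma'/\overline{\hat\gamma}=\nu\bar\mu/(\mu\bar\nu)$. This holds for only finitely many $t$, which we avoid. $\square$
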